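\documentclass[11pt]{article}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}

\title{Tight Query Complexity of Least Absolute Deviation Regression\\ with Importance Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a learner decides which labels to query by looking at the importance weights (sensitivities) of $d$-dimensional data points. How many queries does least absolute deviation regression then require? Results of Chen and Derezi\'nski give $O(S\sqrt d\log(d/\eps)/\eps^2)$ queries for relative error $\eps$, where $S\le d$ is the total importance weight. We show that the answer is $\Theta(S\sqrt d/\eps^2)$: the logarithm can be removed, and nothing else can. The lower bound holds for adaptive algorithms that also know all leverage scores. It has an analogue for each $\ell_p$ loss with $p\in(1,2)$, and the construction refutes the claim of Munteanu and Omlor that adding leverage scores to importance weights makes the sample size nearly linear in $d$. We also show that an independent sample with the best possible probabilities achieves robust uniform convergence, with probability $1-\delta$, at size $\Theta\big((d\log(S/\sqrt d)+S\log(1/\delta))/\eps^2\big)$. A mixture of Lewis weights and importance weights attains this rate, and neither does alone. Our main tool is a refinement of Talagrand's bound on Gaussian averages in subspaces of $\ell_1$, in which the factor $\log d$ disappears when the importance weights are small.
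\end{abstract}

\section{Introduction}

Let $A$ be an $n\times d$ matrix with rows $a_i^\top$, and let $y\in\R^n$ be a vector of hidden labels. We wish to minimize $L(\beta)=\sum_i|a_i^\top\beta-y_i|^p$ approximately while reading few labels. Our main interest is least absolute deviation regression, $p=1$. Two standard guides for choosing the labels are the \emph{importance weight} $\sigma_i$, also called the sensitivity, and the \emph{leverage score} $\tau_i$:
\[
\sigma_i=\max_{A\beta\neq0}\frac{|a_i^\top\beta|^p}{\|A\beta\|_p^p},
\qquad
\tau_i=\max_{A\beta\neq0}\frac{|a_i^\top\beta|^2}{\|A\beta\|_2^2}.
\]
\citet{CD21} proved that sampling by a third score, the Lewis weight $w_i$, solves the problem for $p=1$ with $O(d\log(d/\eps\delta)/\eps^2)$ queries. They also proved that for $p\in[1,2]$,
\begin{equation}\label{eq:CD}
d^{-(1-p/2)}\,w_i\le\sigma_i\le w_i .
\end{equation}
So importance weights can replace Lewis weights if they are oversampled by a factor $d^{1-p/2}$. We ask how much of this price is necessary, and we allow the algorithm to use the scores in any way it likes.

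\begin{definition}[Score-based query complexity]\label{def:score}
A score-based algorithm is given $d$ and the pairs $(\sigma_i,\tau_i)$ for all $i\in[n]$. It makes randomized, adaptive queries, and query $i$ returns both $a_i$ and $y_i$. After its last query it is shown all of $A$ and outputs $\wt\beta$. We write $\Mc_p(d,S,\eps,\delta)$ for the least number of queries with which such an algorithm achieves
\[
L(\wt\beta)\le(1+\eps)\min_\beta L(\beta)\quad\text{with probability at least }1-\delta
\]
for every $A$ with $d$ columns and $\sum_i\sigma_i\le S$, and every $y$.
\end{definition}

For a matrix of rank $d$ the Lewis weights sum to $d$, so by \eqref{eq:CD} the relevant range is $d^{p/2}\le S\le d$.

\subsection{Main Results}

Below, $C$ and $c$ are a sufficiently large and a sufficiently small absolute constant, and $C_p,c_p$ depend only on $p$. Our first result determines the complexity for $p=1$ up to a constant factor.

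\begin{theorem}\label{t:ell1}
If $C\sqrt d\le S\le d$, $\eps\le c$ and $e^{-\sqrt d}\le\delta\le1/3$, then
\[
\Mc_1(d,S,\eps,\delta)=\Theta\big(S\sqrt d/\eps^2\big).
\]
The upper bound is attained by sampling rows independently in proportion to $\sigma_i$ and solving the sampled problem.
\end{theorem}

In the worst case, $S=d$, the complexity is $\Theta(d^{3/2}/\eps^2)$. The construction behind the lower bound works for every $p\in[1,2)$.

\begin{theorem}\label{t:ellp}
If $p\in(1,2)$, $C_pd^{p/2}\le S\le d$ and $\eps\le c_p$, then $\Mc_p(d,S,\eps,1/3)\ge c_p\,S\,d^{1-p/2}/\eps$.
\end{theorem}

For comparison, $\wt O(d/\eps)$ queries suffice for these $p$ when Lewis weights are available \citep{MMWY22}.

\citet[Theorem 1.5]{MO24} state that the factor $d^{1-p/2}$ can be avoided: sampling in proportion to $\sigma_i+\tau_i+1/n$ is claimed to give an $\ell_p$ subspace embedding with $\wt O(d/\eps^2)$ rows. This statement is false for every $p\in[1,2)$. Theorem~\ref{t:counter} gives an explicit matrix on which these scores must be oversampled by $\Omega(d^{1-p/2})$.

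Our last result allows arbitrary sampling probabilities $q_i\in(0,1]$, chosen with full knowledge of $A$. Independently for each $i$, let $s_i=1/q_i$ with probability $q_i$ and $s_i=0$ otherwise. Put $\wt L(\beta)=\sum_is_i|a_i^\top\beta-y_i|$, and fix a minimizer $\beta^*$ of $L$. The \emph{robust uniform convergence} property of \citet{CD21} is
\begin{equation}\label{eq:ruc}
|L(\beta)-\wt L(\beta)-\Delta|\le\eps\,L(\beta)\quad\text{for all }\beta,
\qquad\text{where }\Delta=L(\beta^*)-\wt L(\beta^*).
\end{equation}
It implies that a minimizer $\wt\beta$ of $\wt L$ has $L(\wt\beta)\le L(\beta^*)/(1-\eps)$. Let $\Nc(d,S,\eps,\delta)$ be the least expected sample size $\sum_iq_i$ that suffices, on every $A$ with $d$ columns and $\sum_i\sigma_i\le S$, to make \eqref{eq:ruc} hold with probability at least $1-\delta$ for each fixed $y$.

\begin{theorem}\label{t:ind}
Let $p=1$. If $C\sqrt d\le S\le d$, $\eps\le c$ and $\delta\le0.01$, then
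\[
\Nc(d,S,\eps,\delta)=\Theta\bigg(\frac{d\log(S/\sqrt d)+S\log(1/\delta)}{\eps^2}\bigg).
\]
\end{theorem}

Thus the logarithm in the sample size measures the slack in the left inequality of \eqref{eq:CD}. The optimal probabilities mix $w_i$ and $\sigma_i$, and both are needed. Importance weights alone fall short by Theorem~\ref{t:ell1}. Lewis weights alone need $\Omega(d\log d/\eps^2)$ samples even when $S=O(\sqrt d)$ (Remark~\ref{r:lewis}), whereas $O(d/\eps^2)$ then suffice for constant $\delta$.

\subsection{Key Technique: Re-expanding the Large Coefficients}

For $p=1$, the sampling error is controlled by the norm of a Gaussian combination $G$ of the sampled rows. The relevant norm has the zonotope $Z=\{\sum_jz_ja_j:|z_j|\le1\}$ as its unit ball. So the task is to write $G$ as a combination of rows with uniformly small coefficients. \citet{Tal90} uses the Lewis weights to find a representation in which each coefficient is a Gaussian of bounded variance. The logarithm is the cost of the largest coefficient.

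Our starting point is that $\sigma_i$ is the norm of $a_i$ in this geometry. A row of small importance is therefore itself a combination of rows with small coefficients. We keep the typical coefficients of $G$, and we use these combinations to re-expand the few large ones. The new coefficients have much smaller variance, so far fewer of them are large.

This step cannot be repeated directly, because the remainder is not Gaussian and may involve rows of large importance. Instead, we convert the gain into a lower bound on $\Pr[G\in\lambda Z]$ and start again from $G$. Each round roughly squares the quantity $-\frac1d\log\Pr[G\in\lambda Z]$, while the increments of $\lambda$ have a bounded sum.

The lower bounds against leverage scores rest on a simpler observation. Take $R$ copies of a row and one more copy multiplied by $\nu$, where $\nu^p\ll R\ll\nu^2$. The extra copy takes almost all of the leverage and almost none of the $\ell_p$ loss.

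\subsection{Related Work}

Lewis weights are due to \citet{Lewis78}. Their use for sampling in $\ell_1$ was developed by \citet{Tal90} and \citet{CP15}, among others. The $\wt\Theta(d/\eps^2)$ query bound for $\ell_1$ regression was obtained by \citet{CD21} and, independently, by \citet{PPP21}. The latter show that $O(d\log d/\eps^2)$ queries suffice for constant $\delta$. Recently, \citet{RR26} proved that every matrix has an $\ell_1$ sparsifier with $O(d/\eps^2)$ rows. Their construction is not an independent sample, so it does not conflict with Theorem~\ref{t:ind}. That independent sampling needs a factor $\log d$ when $S=d$ is folklore.

Sensitivity sampling as a general method goes back to \citet{LS10}. \citet{WY23} asked how many samples it needs for an $\ell_p$ subspace embedding. They proved a bound of $\wt O(S^{2/p}/\eps^2)$ for $p<2$, and noted that \eqref{eq:CD} gives the better bound $\wt O(Sd^{1-p/2}/\eps^2)$.

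The closest earlier lower bound is due to \citet{MO24}, and it is unaffected by our counterexample. They show that for $S=\Theta(d)$, sampling in proportion to $\sigma_i$ needs $\Omega(d^{2-p/2}/(\log d)^{p/2})$ rows to preserve the rank. We borrow their idea of placing a block of low importance next to a block of high importance. Our bounds lose no logarithm, include the dependence on $\eps$ and $S$, and apply to adaptive algorithms that also see the leverage scores.

Several other ideas are borrowed. Biased coins are used as labels in the lower bounds of \citet{CD21} and \citet{PPP21}. Pairs of incoherent bases come from discrete uncertainty principles \citep{DS89}, and our pigeonhole step follows \citet{Spencer85}. Iterated truncation of coefficients is used by \citet{LV10}, under an uncertainty principle that we do not assume. Claim~\ref{c:toprob} adapts the Gaussian shift proof of the dual Sudakov inequality \citep{LT91}. Lower bounds on the Gaussian measure of zonotopes, related to Claim~\ref{c:measure}, appear in \citet{BRR23}.

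\section{Preliminaries}\label{s:prelim}

Logarithms are natural, $g$ and $g'$ are independent standard Gaussian vectors, and $\dist$ is Euclidean distance. We discard zero rows. In the upper bounds we assume that $A$ has rank $d$, since a smaller rank only weakens the conditions we need. In the lower bounds we may use fewer than $d$ columns and pad with zero columns.

\paragraph{Lewis weights.} The $\ell_1$ Lewis weights are the unique positive solution of
\[
w_i^2=a_i^\top\Big(\sum_ja_ja_j^\top/w_j\Big)^{-1}a_i .
\]
They sum to $d$, and they do not increase when rows are appended to $A$ \citep[Lemma 5.5]{CP15}. A change of basis affects neither $w_i$ nor $\sigma_i$, and it brings $A$ to \emph{Lewis position}: $a_i=w_iu_i$ for unit vectors $u_i$ with $\sum_iw_iu_iu_i^\top=I$. In this position the matrix with columns $\sqrt{w_i}u_i$ has operator norm one, so
\begin{equation}\label{eq:bessel}
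\Big\|\sum_j\theta_ja_j\Big\|_2^2\le\sum_jw_j\theta_j^2\qquad\text{for all }\theta\in\R^n.
\end{equation}

\paragraph{The zonotope norm.} The set $Z=Z(A)=\{A^\top z:\|z\|_\infty\le1\}$ is the unit ball of the norm
\[
\|v\|_Z=\max\{v^\top\beta:\|A\beta\|_1\le1\}.
\]
In particular, $\sigma_i=\|a_i\|_Z$ for $p=1$. In Lewis position we have $v=\sum_j(u_j^\top v)a_j$, and hence $\|v\|_Z\le\|v\|_2$.

\paragraph{Probabilistic tools.} We use the following known results.

\begin{fact}\label{f:gauss}
Let $K$ be closed, convex and symmetric about the origin.
\begin{enumerate}
\item[(a)] \citep{Anderson55} If $X$ is a centered Gaussian vector and $Y$ is independent of $X$, then $\Pr[X+Y\in K]\le\Pr[X\in K]$.
\item[(b)] \citep[Chapter 3]{LT91} $\Pr[g\in x+K]\ge e^{-\|x\|_2^2/2}\Pr[g\in K]$ for every $x$.
\item[(c)] \citep{Maurey91} $\E\exp(\dist(g,K)^2/4)\le1/\Pr[g\in K]$.
\item[(d)] \citep[Theorem 2.2]{Pisier86} If $f$ is Lipschitz and $\E f(g)=0$, then $\E f(g)^8\le105(\pi/2)^8\E\|\nabla f(g)\|_2^8$.
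\end{enumerate}
\end{fact}

\begin{fact}[\citealp{Barthe98}]\label{f:barthe}
Let $u_j\in\R^d$ be unit vectors and $w_j>0$, with $\sum_jw_ju_ju_j^\top=I$. If nonnegative integrable functions $f$ on $\R^d$ and $f_j$ on $\R$ satisfy $f(\sum_jw_j\theta_ju_j)\ge\prod_jf_j(\theta_j)^{w_j}$ for all $\theta$, then $\int f\ge\prod_j(\int f_j)^{w_j}$.
\end{fact}

\begin{fact}\label{f:emp}
Let the $s_i$ be independent sampling weights as above. Let $\mathcal H\subset\R^n$ be a bounded set containing $0$, and put $\Lambda=\sup_{h\in\mathcal H}|\sum_i(s_i-1)h_i|$.
\begin{enumerate}
\item[(a)] (Symmetrization; \citealp{LT91}) $\E\Lambda\le6\,\E\sup_{h\in\mathcal H}\sum_ig_is_ih_i$.
\item[(b)] (Talagrand's inequality; \citealp{Massart00}) If $|h_i|/q_i\le b$ and $\sum_ih_i^2/q_i\le V$ on $\mathcal H$, then with probability at least $1-\delta$ we have $\Lambda\le2\E\Lambda+O\big(\sqrt{V\log(1/\delta)}+b\log(1/\delta)\big)$.
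\end{enumerate}
\end{fact}

We also use the Sudakov--Fernique inequality: if the increments of one centered Gaussian process have variances no larger than those of another, then its expected supremum is no larger.

\section{Optimal Sampling for \texorpdfstring{$\ell_1$}{l1} Regression}\label{s:upper}

In this section $p=1$. Both of our upper bounds are special cases of the following theorem.

\begin{theorem}\label{t:upper}
There is an absolute constant $C_1$ with the following property. Let $\kappa\ge1$, $\eps\in(0,1)$ and $\delta\in(0,1/3]$, and suppose that
\[
q_i\ge\min\bigg\{1,\ \frac{C_1}{\eps^2}\bigg[\Big(w_i+\frac{\sqrt d\,\sigma_i}{\kappa}\Big)\log(2\kappa)+\sigma_i\log\frac1\delta\bigg]\bigg\}\qquad\text{for all }i.
\]
Then for every $y$, robust uniform convergence \eqref{eq:ruc} holds with probability at least $1-\delta$.
\end{theorem}

Taking $\kappa=S/\sqrt d$ and summing over $i$ gives the upper bound in Theorem~\ref{t:ind}.

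For Theorem~\ref{t:ell1}, take $\kappa=1$, accuracy $\eps/2$ and failure probability $\delta/2$. Since $w_i\le\sqrt d\,\sigma_i$ by \eqref{eq:CD} and $\log(1/\delta)\le\sqrt d$, it suffices to use $q_i=\min\{1,C\sqrt d\,\sigma_i/\eps^2\}$. These probabilities sum to at most $m=CS\sqrt d/\eps^2$. The algorithm gives up if it draws more than $2m$ rows, which happens with probability at most $e^{-m/3}\le\delta/2$ by the Chernoff bound.

The next lemma is our main tool. Its proof is in Appendix~\ref{a:main}.

\begin{lemma}\label{l:main}
Let $\kappa\ge1$, and let $F$ be a set of rows such that $\sigma_i\le\kappa w_i/\sqrt d$ for all $i\in F$. Then
\[
\E\Big\|\sum_{i\in F}g_i\frac{a_i}{\sqrt{w_i}}\Big\|_Z=O\big(\sqrt{\log(2\kappa)}\big).
\]
\end{lemma}

By \eqref{eq:CD}, every row satisfies the hypothesis with $\kappa=\sqrt d$, and this recovers the usual bound $O(\sqrt{\log d})$. We apply the lemma in a form that requires only upper bounds on the weights.

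\begin{corollary}\label{c:main}
Let $\kappa\ge1$. If $w_i\le u$ and $\sigma_i\le\kappa u/\sqrt d$ for all $i\in F$, then $\E\|\sum_{i\in F}g_ia_i\|_Z=O(\sqrt{u\log(2\kappa)})$.
\end{corollary}

\begin{proof}
For $k\ge1$, let $F_k=\{i\in F:2^{-k}u<w_i\le2^{1-k}u\}$. Lemma~\ref{l:main} applies to $F_k$ with $2^k\kappa$ in place of $\kappa$. By Sudakov--Fernique,
\[
\E\Big\|\sum_{i\in F_k}g_ia_i\Big\|_Z\le\sqrt{2^{1-k}u}\;\E\Big\|\sum_{i\in F_k}g_i\frac{a_i}{\sqrt{w_i}}\Big\|_Z=O\Big(\sqrt{2^{-k}u\log(2^{k+1}\kappa)}\Big).
\]
Summing over $k$ gives the result.
\end{proof}

\subsection{Proof of Theorem~\ref{t:upper}}

Rows with $q_i=1$ contribute no error, so all sums in this proof run over $J=\{i:q_i<1\}$. Put
\[
u=\frac{\eps^2}{C_1\log(2\kappa)},\qquad v=\frac{\eps^2}{C_1\log(1/\delta)}.
\]
For $i\in J$ we have $w_i/q_i\le u$, $\sigma_i/q_i\le\kappa u/\sqrt d$ and $\sigma_i/q_i\le v$. The constants in $O(\cdot)$ below do not depend on $C_1$.

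\paragraph{Step 1: the linear process.} Define
\[
\Gamma=\E\Big\|\sum_ig_is_ia_i\Big\|_{Z(A)},\qquad D=\max_{\|A\beta\|_1\le1}\sum_is_i|a_i^\top\beta|.
\]
Fact~\ref{f:emp}(a) and Sudakov--Fernique give $\E D\le1+6\Gamma$.

Following an idea of \citet{CP15}, condition on $s$ and let $A'$ be $A$ with the nonzero rows $s_ia_i$, $i\in J$, appended. In $A'$, the row $s_ia_i$ has importance weight at most $\sigma_i/q_i\le\kappa u/\sqrt d$. By the defining equation, its Lewis weight is $s_i$ times the Lewis weight of $a_i$ in $A'$, and so it is at most $w_i/q_i\le u$. Moreover, $\|A'\beta\|_1\le(1+D)\|A\beta\|_1$ for all $\beta$, which gives $\|\cdot\|_{Z(A)}\le(1+D)\|\cdot\|_{Z(A')}$. We apply Corollary~\ref{c:main} to $A'$ and average over $s$:
\[
\Gamma\le O(\eps/\sqrt{C_1})\cdot(1+\E D)\le O(\eps/\sqrt{C_1})\cdot(2+6\Gamma).
\]
Since $\Gamma$ is finite, for large $C_1$ this yields $\Gamma=O(\eps/\sqrt{C_1})$.

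\paragraph{Step 2: all scales at once.} A union bound over the possible sizes of $\|A\beta\|_1$ would cost an extra factor depending on $\eps$. We avoid it by making the scale an index of the process.

After a shift and a rescaling, we may assume that $\beta^*=0$ and $\|y\|_1\in\{0,1\}$. Then $L(\beta)\ge\|y\|_1$, and so $\|A\beta\|_1\le2L(\beta)$. Let $c_i(t)$ be $ty_i$ clipped to $[-2\sigma_i,2\sigma_i]$. For $\|Ax\|_1\le2$ and $t\in[0,1]$, define
\[
h_i(x,t)=|a_i^\top x-ty_i|-|ty_i|=|a_i^\top x-c_i(t)|-|c_i(t)|.
\]
The two expressions agree because $|a_i^\top x|\le2\sigma_i$. Let $\Lambda=\sup_{x,t}|\sum_i(s_i-1)h_i(x,t)|$. For $\beta\ne0$, the choice $x=\beta/L(\beta)$ and $t=\|y\|_1/L(\beta)$ shows that
\[
|L(\beta)-\wt L(\beta)-\Delta|\le\Lambda\cdot L(\beta).
\]
For $\beta=0$ the left side vanishes. It remains to show that $\Lambda\le\eps$ with probability at least $1-\delta$.

The increments satisfy
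\[
\big(h_i(x,t)-h_i(x',t')\big)^2\le2\big(a_i^\top(x-x')\big)^2+8\big(c_i(t)-c_i(t')\big)^2.
\]
Fact~\ref{f:emp}(a) and Sudakov--Fernique therefore give
\[
\E\Lambda\le6\Big(2\sqrt2\,\Gamma+\sqrt8\,\E\sup_t\sum_ig'_is_ic_i(t)\Big).
\]
Now $c_i(t)=\int_0^ty_i\mathbf 1\{z|y_i|<2\sigma_i\}\,dz$ and $\E s_i^2=1/q_i$. Hence the last expectation is at most
\[
\int_0^1\Big(\sum_i\frac{y_i^2}{q_i}\mathbf 1\{z|y_i|<2\sigma_i\}\Big)^{1/2}dz\le\int_0^1\sqrt{\frac{2v\|y\|_1}{z}}\,dz\le\sqrt{8v}.
\]
It follows that $\E\Lambda=O(\eps/\sqrt{C_1})$.

\paragraph{Step 3: concentration.} Since $|h_i|\le|a_i^\top x|\le2\sigma_i$, we have $|h_i|/q_i\le2v$ and $\sum_ih_i^2/q_i\le2v\|Ax\|_1\le4v$. By Fact~\ref{f:emp}(b), $\Lambda=O(\eps/\sqrt{C_1})$ with probability at least $1-\delta$. This is at most $\eps$ when $C_1$ is large. \qed

\section{Lower Bound for Score-Based Algorithms}\label{s:score}

In this section $p\in[1,2)$. We first give the counterexample to leverage score augmentation, and then prove the lower bounds in Theorems~\ref{t:ell1} and~\ref{t:ellp}.

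\begin{theorem}\label{t:counter}
For every $d$ that is a power of two, there is an $n\times d$ matrix $A$ of rank $d$ with $n=O(d^{4/(2-p)})$ and the following property. If
\[
q_i=\min\{1,\alpha(\sigma_i+\tau_i+1/n)\}\qquad\text{with}\qquad4\le\alpha\le d^{1-p/2}/400,
\]
then with probability at least $0.99$ there is a $\beta\neq0$ such that $\sum_is_i|a_i^\top\beta|^p\le\frac1d\|A\beta\|_p^p$.
\end{theorem}

For $k$ a power of two, let $H$ be the normalized $k\times k$ Walsh--Hadamard matrix, with rows $H_j^\top$. It is symmetric and orthogonal, and its entries are $\pm k^{-1/2}$. Since $\beta_j=H_j^\top(H\beta)$, H\"older's inequality gives
\begin{equation}\label{eq:uncertainty}
\|H\beta\|_p^p\ge k^{1-p/2}|\beta_j|^p,\qquad\text{with equality for }\beta=e_j.
\end{equation}
Let $B$ be the $2k\times k$ matrix obtained by stacking $I_k$ on $H$, and put $\rho=1+k^{1-p/2}$. By \eqref{eq:uncertainty} and the symmetry $\beta\mapsto H\beta$, every row of $B$ has importance weight exactly $1/\rho$. Every row has leverage score $1/2$.

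For a matrix $M$, let $M[R,\nu]$ consist of $R$ copies of $M$, whose rows we call \emph{light}, and one copy of $\nu M$, whose rows we call \emph{heavy}. If a row has scores $(\sigma,\tau)$ in $M$, then each of its light copies has scores
\begin{equation}\label{eq:scores}
\Big(\frac{\sigma}{R+\nu^p},\ \frac{\tau}{R+\nu^2}\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:counter}]
Let $k=d$, $R=\lceil k^{(2+p)/(2-p)}\rceil$, $\nu=\sqrt{kR}$ and $A=B[R,\nu]$. Then $\nu^p\le R/k$. Each heavy row has leverage score $k/(2k+2)\ge1/4$, so it is kept with $s_i=1$.

By \eqref{eq:scores}, the light rows have total importance at most $2k/\rho\le2k^{p/2}$ and total leverage at most $1$. The expected number of sampled light rows is thus at most $\alpha(2k^{p/2}+2)\le k/100$. With probability at least $0.99$, fewer than $k$ of them are sampled, and then some $\beta\ne0$ is orthogonal to all of those. For this $\beta$ the sampled sum equals $\nu^p\|B\beta\|_p^p$, whereas $\|A\beta\|_p^p=(R+\nu^p)\|B\beta\|_p^p$.
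\end{proof}

To defeat every score-based algorithm, we hide the light rows among many decoys that have exactly the same scores. Let $k\in(d/4,d/2]$ be a power of two, let $k'=\lfloor S/2\rfloor$, and let
\[
A=\begin{pmatrix}B[R,\nu]&0\\0&I_{k'}[R',\nu']\end{pmatrix}.
\]
This matrix has at most $d$ columns. Its total importance is $2k/\rho+k'\le S$, provided $S\ge4d^{p/2}$. In the rest of this section, $o(\cdot)$ refers to $R\to\infty$ through even integers, with $d,S,\eps,p$ fixed.

\begin{claim}\label{c:equal}
For all large $R$ there are $\nu,\nu'>0$ and an integer $R'\ge\rho R$ such that $\nu^p=o(R)$ and all light rows of $A$ have the same pair of scores $(\sigma_i,\tau_i)$.
\end{claim}

\begin{proof}
By \eqref{eq:scores}, we need $R'+\nu'^p=\rho(R+\nu^p)$ and $R'+\nu'^2=2(R+\nu^2)$. Fix $a\in(1/2,1/p)$ and let $\nu$ range over $[R^a,2R^a]$, so that $\nu^p=o(R)$ and $R=o(\nu^2)$. The function $x^2-x^p$ increases from $0$ to $\infty$ on $[1,\infty)$. Hence the equation
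\[
\nu'^2-\nu'^p=2(R+\nu^2)-\rho(R+\nu^p)
\]
defines $\nu'=(\sqrt2+o(1))\nu$ as a continuous function of $\nu$. Both requirements then hold with
\[
R'=\rho(R+\nu^p)-\nu'^p=\rho R+(\rho-2^{p/2}+o(1))\,\nu^p .
\]
Since $\rho\ge2>2^{p/2}$, this exceeds $\rho R$, and its values at the two ends of the interval differ by more than $1$. By continuity it is an integer for some $\nu$.
\end{proof}

The labels depend on a bias $\gamma\le1/2$, a sign vector $b\in\{\pm1\}^k$, and numbers $M_1,\dots,M_k>0$. The light rows of the first block are labeled as follows.
\begin{enumerate}
\item Each copy of $e_j$ receives an independent $\pm1$ label with mean $\gamma b_j$. We call these $kR$ rows the \emph{coins}.
\item Half of the copies of $H_j$ receive the label $M_j$, and the other half receive $-M_j$.
\end{enumerate}
All other labels are zero. For $\beta\in\R^k$, the expected loss on the light rows of the first block is $R\,\ov L_b(\beta)$, where
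\[
\ov L_b(\beta)=\sum_{j=1}^k\bigg[\frac{1+\gamma b_j}2|\beta_j-1|^p+\frac{1-\gamma b_j}2|\beta_j+1|^p+\frac{|H_j^\top\beta-M_j|^p+|H_j^\top\beta+M_j|^p}2\bigg].
\]
We say that $\beta$ is \emph{good for $b$} if $\ov L_b(\beta)\le(1+2\eps)\min\ov L_b$. The rows of $H$ couple the coordinates, so the problem does not split into $k$ separate coin tests. The next claim, proved in Appendix~\ref{a:lower}, shows that a good solution still carries $\Omega(k)$ bits of information about $b$.

\begin{claim}\label{c:packing}
Let $\gamma=408\eps$ if $p=1$, and $\gamma=8\sqrt\eps$ if $p\in(1,2)$. There is a constant $c_0>0$ depending only on $p$ such that the following holds for $\eps\le c_p$. One can choose $M_1,\dots,M_k$ and a nonempty set $\mathcal B\subseteq\{\pm1\}^k$ so that every $\beta$ is good for at most an $e^{-c_0k}$ fraction of the $b\in\mathcal B$.
\end{claim}

\subsection{Proof of the Lower Bounds in Theorems~\ref{t:ell1} and~\ref{t:ellp}}

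Suppose that an algorithm makes at most $m$ queries and succeeds with probability at least $2/3$. Take $R\ge m$ large. Draw $b$ uniformly from $\mathcal B$, generate the labels, and shuffle all light rows, together with their labels, by a uniformly random permutation $\Pi$. By Claim~\ref{c:equal}, the scores given to the algorithm do not depend on these choices. By averaging, we may assume that the algorithm is deterministic and succeeds with probability at least $2/3$ on this random instance. We may also assume that it never repeats a query.

\paragraph{A successful output is good.} With probability $1-o(1)$, for every $j$, the number of coins $e_j$ with each label is within a factor $1+o(1)$ of its mean. On this event, since all terms of the loss are nonnegative,
\[
L(\beta,\beta')\ge(1-o(1))\,R\,\ov L_b(\beta)\qquad\text{for all }(\beta,\beta')\in\R^k\times\R^{k'}.
\]
Now evaluate $L$ at $(\beta,0)$, where $\beta$ minimizes $\ov L_b$. The heavy rows contribute $\nu^p\|B\beta\|_p^p=o(R)$, and $\min\ov L_b>0$. So $\min L\le(1+o(1))R\min\ov L_b$. Let $\mathcal E$ be the event that the first $k$ coordinates of the output are good for $b$. For large $R$, we conclude that $\mathcal E$ has probability at least $1/2$.

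\paragraph{Few queries hit a coin.} Condition on $b$, on the identities of the rows queried so far, and on their labels. The remaining light rows are then arranged uniformly at random in the remaining light positions. At least $k'R'$ such rows remain, because $m\le R$. So the next query hits a coin with probability at most $kR/(k'R')\le k/(k'\rho)$. The number $N$ of queried coins therefore satisfies $\E N\le mk/(k'\rho)$.

\paragraph{The information bound.} Let $P$ be the joint law of $b$, $\Pi$ and the answers to the queries. Let $Q$ be the same law when all coins are replaced by fair ones. The output is a function of $\Pi$ and the answers. Under $Q$ these are independent of $b$, so $Q(\mathcal E)\le e^{-c_0k}$ by Claim~\ref{c:packing}.

Given $b$ and $\Pi$, a query to a coin adds at most $\gamma^2$ to the Kullback--Leibler divergence, and any other query adds nothing. The chain rule and data processing give
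\[
\frac{\gamma^2mk}{k'\rho}\ \ge\ \gamma^2\,\E N\ \ge\ \mathrm{KL}(P\,\|\,Q)\ \ge\ P(\mathcal E)\log\frac1{Q(\mathcal E)}-\log2\ \ge\ \frac{c_0k}2-\log2 .
\]
The assumed range of $S$ forces $k$ to be large, so the right side is at least $c_0k/4$. Thus $m\ge c_0k'\rho/(4\gamma^2)$, which is of order $Sd^{1-p/2}/\gamma^2$. Substituting the value of $\gamma$ gives both lower bounds. \qed

\section{Lower Bound for Independent Sampling}\label{s:ind}

We return to $p=1$ and prove the lower bound in Theorem~\ref{t:ind}. It holds already for $y=0$, where \eqref{eq:ruc} says that $|\wt L(\beta)-L(\beta)|\le\eps L(\beta)$ for all $\beta$. We need an anti-concentration bound that allows unequal probabilities. It is proved in Appendix~\ref{a:lower}.

\begin{lemma}\label{l:anti}
Let $t\ge4$, $\eps\le1/200$, $\mu=t/(80\eps)^2$ and $R\ge100\mu^2$. If $\sum_{i=1}^Rq_i\le\mu$, then
\[
\Pr\Big[\frac1R\sum_{i=1}^Rs_i\le1-4\eps\Big]\ge e^{-4t}.
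\]
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:ind}]
It suffices to give a hard matrix for each of the two terms.

\emph{The first term.} Let $k\in(d/2,d]$ be a power of two, $\theta=2\sqrt k/S$ and $t=\frac14\log(1/\theta)$. Since $C\sqrt d\le S\le d$ with $C$ large, we have $t\ge4$, $t=\Omega(\log(S/\sqrt d))$ and $\theta k\ge\sqrt k\ge16$. Take $\mu$ and $R$ as in Lemma~\ref{l:anti}, with $R\ge1/\eps$. Let $A$ consist of $R$ copies of $I_k/R$ and $R$ copies of $\theta H/R$. By \eqref{eq:uncertainty} and its symmetric counterpart, the total importance is at most $\sqrt k/\theta+\theta\sqrt k\le S$.

Suppose that $\sum_iq_i\le k\mu/2$. Let $X_j$ be the average of $s_i$ over the copies of $e_j/R$, and let $T=\{j:X_j\le1-4\eps\}$. The $X_j$ are independent, and Lemma~\ref{l:anti} applies to at least $k/2$ of them. Hence $\E|T|\ge\theta k/2\ge8$. By Chebyshev's inequality, $|T|\ge\theta k/4\ge\theta^2k$ with probability at least $1/2$.

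Condition on the weights of the copies of $I_k/R$, assume that this event holds, and let $\beta$ be the indicator vector of $T$. Then
\[
L(\beta)=|T|+\theta\|H\beta\|_1\le|T|+\theta\sqrt{k|T|}\le2|T|.
\]
The copies of $I_k/R$ contribute at most $-4\eps|T|$ to $\wt L(\beta)-L(\beta)$.

For the other rows we use the inequality of \citet{Feige06}: a sum of independent nonnegative variables, each of mean at most $1$, is less than its mean plus $1$ with probability at least $1/13$. Each remaining term of $\wt L(\beta)$ has mean at most $|T|/R\le\eps|T|$. So with probability at least $1/13$, these terms contribute at most $\eps|T|$ to $\wt L(\beta)-L(\beta)$. In that case $\wt L(\beta)-L(\beta)\le-3\eps|T|<-\eps L(\beta)$.

Thus \eqref{eq:ruc} fails with probability at least $1/26>\delta$. This proves $\Nc\ge k\mu/2=\Omega(d\log(S/\sqrt d)/\eps^2)$.

\emph{The second term.} Let $t=\frac15\log(1/\delta)$. We may assume $t\ge4$, since otherwise the first term dominates. Take $\mu$ and $R$ as in Lemma~\ref{l:anti}, and let $A$ consist of $R$ copies of $I_{\lfloor S\rfloor}$. If $\sum_iq_i\le\lfloor S\rfloor\mu$, then the lemma applies to the copies of some $e_j$. Hence \eqref{eq:ruc} fails at $\beta=e_j$ with probability at least $e^{-4t}>\delta$. This proves $\Nc\ge\lfloor S\rfloor\mu=\Omega(S\log(1/\delta)/\eps^2)$.
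\end{proof}

\begin{remark}\label{r:lewis}
Lewis weights alone do not benefit from a small $S$. Let $d$ be large, let $k\in(d/4,d/2]$ be a power of two, and put $k'=\lfloor\sqrt d\rfloor$ and $t=\frac14\log k'$. With $\mu$ and $R$ as in Lemma~\ref{l:anti}, take $R$ copies of the block-diagonal matrix with blocks $B$ and $I_{k'}$. The total importance is at most $3\sqrt d$. The copies of each row of $I_{k'}$ have total Lewis weight $1$. If $q_i\le\mu w_i$ for all $i$, then each of these $k'$ coordinates independently violates \eqref{eq:ruc} with probability at least $1/k'$. So sampling in proportion to $w_i$ needs $\mu(k+k')=\Omega(d\log d/\eps^2)$ rows.
\end{remark}

\section{Conclusions and Future Directions}

For least absolute deviation regression, the oversampling factor $\sqrt d$ that follows from \citet{CD21} is optimal for every algorithm guided by importance weights and leverage scores. Once this factor is paid, no logarithm is needed. For independent sampling in general, the logarithm is governed by the total importance weight.

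Our lower bounds concern these two classes of algorithms, and they do not raise the $\Omega(d/\eps^2)$ lower bound for unrestricted ones. For $p\in(1,2)$ we prove only a lower bound. A matching upper bound without logarithms would seem to need a nonlinear version of Lemma~\ref{l:main}. It would also be interesting to know whether the factor $\log(S/\sqrt d)$ is needed when one asks only that the minimizer of $\wt L$ be accurate.

\begin{thebibliography}{99}\small

\bibitem[Anderson(1955)]{Anderson55}
T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6, 1955.

\bibitem[Barthe(1998)]{Barthe98}
F.~Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.}, 134, 1998.

\bibitem[Bozzai et~al.(2023)]{BRR23}
R.~Bozzai, V.~Reis, and T.~Rothvoss. The vector balancing constant for zonotopes. In \emph{FOCS}, 2023.

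\bibitem[Chen and Derezi\'nski(2021)]{CD21}
X.~Chen and M.~Derezi\'nski. Query complexity of least absolute deviation regression via robust uniform convergence. In \emph{COLT}, 2021. arXiv:2102.02322.

\bibitem[Cohen and Peng(2015)]{CP15}
M.~B. Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. In \emph{STOC}, 2015.

\bibitem[Donoho and Stark(1989)]{DS89}
D.~L. Donoho and P.~B. Stark. Uncertainty principles and signal recovery. \emph{SIAM J. Appl. Math.}, 49, 1989.

\bibitem[Feige(2006)]{Feige06}
U.~Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. \emph{SIAM J. Comput.}, 35, 2006.

\bibitem[Langberg and Schulman(2010)]{LS10}
M.~Langberg and L.~J. Schulman. Universal $\epsilon$-approximators for integrals. In \emph{SODA}, 2010.

\bibitem[Ledoux and Talagrand(1991)]{LT91}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

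\bibitem[Lewis(1978)]{Lewis78}
D.~R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.}, 63, 1978.

\bibitem[Lyubarskii and Vershynin(2010)]{LV10}
Y.~Lyubarskii and R.~Vershynin. Uncertainty principles and vector quantization. \emph{IEEE Trans. Inform. Theory}, 56, 2010.

\bibitem[Massart(2000)]{Massart00}
P.~Massart. About the constants in Talagrand's concentration inequalities for empirical processes. \emph{Ann. Probab.}, 28, 2000.

\bibitem[Maurey(1991)]{Maurey91}
B.~Maurey. Some deviation inequalities. \emph{Geom. Funct. Anal.}, 1, 1991.

\bibitem[Munteanu and Omlor(2024)]{MO24}
A.~Munteanu and S.~Omlor. Optimal bounds for $\ell_p$ sensitivity sampling via $\ell_2$ augmentation. In \emph{ICML}, 2024. We refer to arXiv:2406.00328, version of June 2024.

\bibitem[Musco et~al.(2022)]{MMWY22}
C.~Musco, C.~Musco, D.~P. Woodruff, and T.~Yasuda. Active linear regression for $\ell_p$ norms and beyond. In \emph{FOCS}, 2022. arXiv:2111.04888.

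\bibitem[Parulekar et~al.(2021)]{PPP21}
A.~Parulekar, A.~Parulekar, and E.~Price. L1 regression with Lewis weights subsampling. In \emph{APPROX/RANDOM}, 2021. arXiv:2105.09433.

\bibitem[Pisier(1986)]{Pisier86}
G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206. Springer, 1986.

\bibitem[Reis and Rothvoss(2026)]{RR26}
V.~Reis and T.~Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.

\bibitem[Spencer(1985)]{Spencer85}
J.~Spencer. Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.}, 289, 1985.

\bibitem[Talagrand(1990)]{Tal90}
M.~Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. \emph{Proc. Amer. Math. Soc.}, 108, 1990.

\bibitem[Woodruff and Yasuda(2023)]{WY23}
D.~P. Woodruff and T.~Yasuda. Sharper bounds for $\ell_p$ sensitivity sampling. In \emph{ICML}, 2023. arXiv:2306.00732.

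\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{l:main}}\label{a:main}

The statement is invariant under a change of basis, so we work in Lewis position. For $h\in\R^F$, let $Uh=\sum_{i\in F}h_ia_i/\sqrt{w_i}$. By \eqref{eq:bessel}, $\|Uh\|_2\le\|h\|_2$. Define
\[
G=Ug,\qquad K=\{h\in\R^F:Uh\in Z\},\qquad\Phi(\lambda)=-\log\Pr[G\in\lambda Z]=-\log\Pr[g\in\lambda K].
\]
The set $K$ is closed, convex and symmetric. Let $G'$ be a standard Gaussian vector in $\R^d$, independent of $G$. Our goal is to show that $\Phi(\lambda)<1$ for some $\lambda=O(\sqrt{\log(2\kappa)})$. The first claim starts the iteration, and the other two form one round of it.

\begin{claim}\label{c:measure}
For every $t>0$,
\[
\Phi(t)\le-\log\Pr[G'\in tZ]\le\frac d{e^{t^2/2}-1}\le\frac{2d}{t^2}.
\]
\end{claim}

\begin{proof}
The covariance of $G$ is at most $I$, so $G'$ has the law of $G$ plus an independent Gaussian vector. The first inequality follows from Fact~\ref{f:gauss}(a).

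For the second, let $f$ be the standard Gaussian density on $\R^d$ times the indicator of $tZ$. Let each $f_j$ be the standard Gaussian density on $\R$ times the indicator of $[-t,t]$. If all $|\theta_j|\le t$, then $\sum_jw_j\theta_ju_j\in tZ$. Together with \eqref{eq:bessel} and $\sum_jw_j=d$, this verifies the hypothesis of Fact~\ref{f:barthe}. Hence
\[
\Pr[G'\in tZ]\ge\Pr[|G'_1|\le t]^d\ge(1-e^{-t^2/2})^d.
\]
We conclude using $-\log(1-x)\le x/(1-x)$ and $e^x-1\ge x$.
\end{proof}

\begin{claim}\label{c:toprob}
For all $\lambda,T>0$,
\[
\Phi(\lambda+T)\le\frac2T\sqrt{d\cdot\E\dist(G,\lambda Z)^2}.
\]
\end{claim}

\begin{proof}
Let $x$ be $G$ minus its nearest point in $\lambda Z$, and let $r>0$. If $G'\in x/r+(T/r)Z$, then $G-rG'\in(\lambda+T)Z$. By Fact~\ref{f:gauss}(b) and Claim~\ref{c:measure}, conditionally on $G$ this happens with probability at least
\[
\exp\Big(-\frac{\|x\|_2^2}{2r^2}-\frac{2dr^2}{T^2}\Big).
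\]
By Fact~\ref{f:gauss}(a), $\Pr[G\in(\lambda+T)Z]\ge\Pr[G-rG'\in(\lambda+T)Z]$. Jensen's inequality now gives
\[
\Phi(\lambda+T)\le\frac{\E\|x\|_2^2}{2r^2}+\frac{2dr^2}{T^2},
\]
and we take the infimum over $r$.
\end{proof}

The assumption on the importance weights enters only in the next claim.

\begin{claim}\label{c:todist}
For all $\lambda,T>0$ with $\Phi(\lambda)\ge1$,
\[
\E\dist\big(G,(\lambda+2T)Z\big)^2\le O(1)\cdot\frac{d\,\kappa^8}{T^{14}}\Big(\frac{\Phi(\lambda)}d\Big)^4.
\]
\end{claim}

\begin{proof}
Let $\xi=\xi(g)$ be $g$ minus its nearest point in $\lambda K$. The map $g\mapsto\xi$ is $1$-Lipschitz because $K$ is convex, and it is odd because $K$ is symmetric. By Fact~\ref{f:gauss}(c) and Markov's inequality, $\Pr[\|\xi\|_2^2>4\Phi(\lambda)+4z]\le e^{-z}$ for all $z\ge0$. Since $\Phi(\lambda)\ge1$, this gives $\E\|\xi\|_2^8=O(\Phi(\lambda)^4)$.

\emph{Truncation.} Let $\psi(z)=z-T\tanh(z/T)$. This function is odd and smooth, and it satisfies
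\[
|\psi(z)-z|\le T,\qquad0\le\psi'(z)=\tanh^2(z/T)\le\min\{1,|z|/T\}.
\]
We have $G-U\xi\in\lambda Z$ and $U\xi=\sum_{i\in F}(\xi_i/\sqrt{w_i})\,a_i$. Therefore
\[
G-\sum_{i\in F}\psi(\xi_i/\sqrt{w_i})\,a_i\in(\lambda+T)Z.
\]

\emph{Re-expansion.} Since $\|a_i\|_Z=\sigma_i$, for each $i\in F$ we can fix coefficients $N_{ij}$ such that
\[
a_i=\sum_{j=1}^nN_{ij}a_j,\qquad|N_{ij}|\le\sigma_i\le\kappa w_i/\sqrt d.
\]
Then
\begin{equation}\label{eq:zeta}
G-\sum_{j=1}^n\zeta_ja_j\in(\lambda+T)Z,\qquad\text{where}\quad\zeta_j=\sum_{i\in F}N_{ij}\,\psi(\xi_i/\sqrt{w_i}).
\end{equation}
Each $\zeta_j$ is an odd Lipschitz function of $g$, so it has mean zero. As a function of $\xi$, it satisfies
\[
\Big|\frac{\partial\zeta_j}{\partial\xi_i}\Big|\le\frac{\kappa w_i}{\sqrt d}\cdot\frac{|\xi_i|}{T\sqrt{w_i}}\cdot\frac1{\sqrt{w_i}}=\frac{\kappa|\xi_i|}{T\sqrt d}.
\]
Since $\xi$ is $1$-Lipschitz in $g$, we get $\|\nabla_g\zeta_j\|_2\le\kappa\|\xi\|_2/(T\sqrt d)$ almost everywhere. Fact~\ref{f:gauss}(d) yields
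\[
\E\zeta_j^8\le O(1)\cdot\frac{\kappa^8}{T^8}\Big(\frac{\Phi(\lambda)}d\Big)^4\qquad\text{for every }j\in[n].
\]

\emph{The remainder.} The terms $\zeta_ja_j$ in \eqref{eq:zeta} with $|\zeta_j|\le T$ sum to a point of $TZ$. Applying \eqref{eq:bessel} to the other terms gives
\[
\dist\big(G,(\lambda+2T)Z\big)^2\le\sum_jw_j\zeta_j^2\,\mathbf 1\{|\zeta_j|>T\}\le T^{-6}\sum_jw_j\zeta_j^8.
\]
The claim follows by taking expectations and using $\sum_jw_j=d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:main}]
Apply Claim~\ref{c:todist}, and then Claim~\ref{c:toprob} at $\lambda+2T$. For an absolute constant $C_2\ge1$ and $Y=C_2\kappa^4$, this gives
\begin{equation}\label{eq:square}
\frac{\Phi(\lambda+3T)}d\le\frac Y{T^8}\Big(\frac{\Phi(\lambda)}d\Big)^2\qquad\text{whenever }\Phi(\lambda)\ge1.
\end{equation}
Let $\lambda_0=\sqrt{2\log(1+256Y)}$ and $\lambda_{\ell+1}=\lambda_\ell+3\cdot2^{-\ell}$. Put $x_\ell=\Phi(\lambda_\ell)/d$. By Claim~\ref{c:measure}, $x_0\le1/(256Y)$.

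Suppose that $\Phi(\lambda_\ell)\ge1$ for every $\ell$. Then \eqref{eq:square} gives $x_{\ell+1}\le256^\ell\,Yx_\ell^2$, and by induction $x_\ell\le256^{-\ell-1}/Y$. For large $\ell$ this contradicts $x_\ell\ge1/d$. Since $\Phi$ is nonincreasing and $\lambda_\ell\le\lambda_0+6$, we conclude that $\Phi(\lambda)<1$ for $\lambda=\lambda_0+6$.

For this $\lambda$, let $\xi$ be $g$ minus its nearest point in $\lambda K$. Fact~\ref{f:gauss}(c) and Jensen's inequality give $\E\|\xi\|_2^2\le4$. Also,
\[
\|G\|_Z\le\lambda+\|U\xi\|_Z\le\lambda+\|U\xi\|_2\le\lambda+\|\xi\|_2.
\]
Hence $\E\|G\|_Z\le\lambda_0+8=O(\sqrt{\log(2\kappa)})$.
\end{proof}

\section{Additional Proofs from Sections~\ref{s:score} and~\ref{s:ind}}\label{a:lower}

\subsection{Proof of Claim~\ref{c:packing}}

\paragraph{The case $p=1$.} Let $\ov\beta$ be $\beta$ with each coordinate clipped to $[-1,1]$. Then
\[
\ov L_b(\beta)=\sum_j\Big[\max\{1,|\beta_j|\}+\max\{M_j,|H_j^\top\beta|\}\Big]-\gamma\,b^\top\ov\beta.
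\]
We choose the $M_j$ so that, for many $b$, the rows of $H$ impose no penalty at $\beta=b$.

For $b\in\{\pm1\}^k$, let $z_j(b)=\lfloor|H_j^\top b|/100\rfloor$. Since $\|Hb\|_1\le k$, we have $\sum_jz_j(b)\le k/100$. The number of nonnegative integer vectors with this property is at most
\[
\sum_{z\in\mathbb Z_{\ge0}^k}100^{\,k/100-\sum_jz_j}=100^{k/100}\Big(\frac{100}{99}\Big)^k\le e^{k/16}.
\]
So there is a vector $z$ for which $\mathcal B=\{b:z(b)=z\}$ has at least $2^ke^{-k/16}$ elements. Put $M_j=100(z_j+1)$ and $L_0=k+\sum_jM_j\le102k$.

For $b\in\mathcal B$ we have $\ov L_b(b)=L_0-\gamma k$, while $\ov L_b(\beta)\ge L_0-\gamma b^\top\ov\beta$ for every $\beta$. If $\beta$ is good for $b$, it follows that
\[
b^\top\ov\beta\ge k-2\eps L_0/\gamma\ge k/2.
\]
For a fixed $\beta$, Hoeffding's inequality shows that at most $2^ke^{-k/8}$ sign vectors satisfy this. They form at most an $e^{-k/16}$ fraction of $\mathcal B$.

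\paragraph{The case $p\in(1,2)$.} Take $\mathcal B=\{\pm1\}^k$ and $M_j=1$. Define
\[
\phi(x)=\frac{|1+x|^p+|1-x|^p}2-1,\qquad\chi(x)=\frac{|1+x|^p-|1-x|^p}2,
\]
so that
\[
\ov L_b(\beta)=2k+\sum_j\big[\phi(\beta_j)+\phi(H_j^\top\beta)-\gamma b_j\chi(\beta_j)\big].
\]
By Jensen's inequality, $0\le\phi(x)\le(1+x^2)^{p/2}-1\le x^2$. The function $\chi$ is odd, and $\chi(x)\ge x$ on $[0,1]$. Hence $\ov L_b(\gamma b/4)\le2k-\gamma^2k/8$. Since $4\eps=\gamma^2/16$, any $\beta$ that is good for $b$ satisfies
\begin{equation}\label{eq:goodp}
\sum_j\big[\gamma b_j\chi(\beta_j)-\phi(\beta_j)\big]\ge\gamma^2k/16.
\end{equation}

There is a constant $c'>0$, depending only on $p$, such that $\phi\ge c'\min\{\chi^2,|\chi|\}$ everywhere. Indeed, $\phi/\chi^2\to(p-1)/(2p)$ at $0$, $\phi/|\chi|\to\infty$ at infinity, and $\phi$ is continuous and positive away from $0$. Take $\eps$ small enough that $\gamma\le c'$, and put $r=c'/\gamma^2$. Then
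\[
\log\cosh(r\gamma\chi)\le\min\{r^2\gamma^2\chi^2,\ r\gamma|\chi|\}\le r\phi.
\]
Fix $\beta$, draw $b$ uniformly, and let $W$ be the left side of \eqref{eq:goodp}. The last inequality shows that $\E e^{rW}\le1$. By Markov's inequality, \eqref{eq:goodp} has probability at most $e^{-c'k/16}$. \qed

\subsection{Proof of Lemma~\ref{l:anti}}

Let $J=\{i:q_i\le1/2\}$ and $W=\frac1R\sum_{i\in J}(1-s_i)$. At most $2\mu$ indices lie outside $J$, and they have $s_i\le2$. Therefore $|J|\ge R/2$ and
\begin{equation}\label{eq:W}
1-\frac1R\sum_{i=1}^Rs_i\ge W-\frac{2\mu}R\ge W-\frac1{50\mu}.
\end{equation}

Let $\varphi(x)=e^{-x}-1+x$. For $\lambda>0$ and $x=\lambda/(Rq_i)$, we have
\[
\log\E e^{\lambda(1-s_i)/R}=q_ix+\log(1-q_i+q_ie^{-x}).
\]
The right side vanishes at $x=0$, and its derivative in $x$ is $q_i(1-q_i)\varphi'(x)/(1-q_i+q_ie^{-x})$. For $i\in J$ this derivative lies between $q_i\varphi'(x)/2$ and $q_i\varphi'(x)$. Consequently,
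\[
\tfrac12V(\lambda)\le\log\E e^{\lambda W}\le V(\lambda),\qquad\text{where}\quad V(\lambda)=\sum_{i\in J}q_i\,\varphi\Big(\frac\lambda{Rq_i}\Big).
\]
Since $\varphi'$ is concave and $\varphi'(0)=0$, we have $V(2\lambda)\le4V(\lambda)$.

The function $V$ increases continuously from $0$ to $\infty$, so we can choose $\lambda$ with $V(\lambda)=t$. Apply Jensen's inequality with the weights $q_i/\mu$, placing the remaining weight at $0$. This gives $\varphi(\lambda/(2\mu))\le t/\mu\le1/3$. Since $\varphi(1)>1/3$ and $\varphi(x)\ge x^2/3$ on $[0,1]$, it follows that $\lambda\le2\sqrt{3t\mu}$.

By the Paley--Zygmund inequality,
\[
\Pr\big[e^{\lambda W}\ge\tfrac12e^{t/2}\big]\ge\frac{(\E e^{\lambda W})^2}{4\,\E e^{2\lambda W}}\ge\tfrac14e^{-3t}\ge e^{-4t}.
\]
On this event, $W\ge t/(4\lambda)\ge\frac1{14}\sqrt{t/\mu}$. Since $1/\mu\le\sqrt{t/\mu}=80\eps$, the right side of \eqref{eq:W} is then at least $(\frac1{14}-\frac1{50})\cdot80\eps\ge4\eps$. \qed

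\end{document}
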